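# Minimal Measurement Cost of Conditional Quantile Correlation Screening for Ultrahigh Dimensional Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening by conditional quantile correlation uses all $np$ entries of the covariate matrix. We ask how many are needed when an uncensored response and a scalar index are known for all $n$ subjects, and the entries are measured adaptively. We assume conditional moments of Hölder smoothness $d>1/2$, exponential tails, and standard density and variance bounds. A covariate with utility at least $\nu$ must be kept with probability $1-\beta$, and one with negligible utility must be discarded with probability $1-\alpha$. Here $\nu,\alpha\to0$, $\beta\le1/2$ and $\log\{1/(\alpha\beta)\}=\nu^{-o(1)}$. If $n\nu^{1+1/(2d)}\log(1/\nu)\to\infty$, the minimax expected number of entries per negligible covariate is asymptotic to
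$$\sqrt{\frac{2}{\pi e}}\;\frac{\log(1/\beta)\log(1/\nu)}{(2d+1)\,\nu},$$
for every $p$ and every fixed quantile level. For smaller cohorts, down to a constant multiple of $[\log\{1/(\alpha\beta)\}]^{1/2}\nu^{-1-1/(4d)}$ subjects, it has order $\log(1/\beta)/(n\nu^{2+1/(2d)})$. The lower bound rests on an inequality for stopped Brownian motion, and the upper bound on a self-normalized square-root stopping rule.

*Key words and phrases:* Adaptive sampling, conditional quantile correlation, minimax lower bound, square-root boundary, sure screening, varying coefficient model.

## 1 Introduction

Marginal screening (Fan and Lv, 2008) was extended to varying coefficient models by Fan, Ma and Dai (2014) and Liu, Li and Wu (2014). Xia, Li and Fu (2019) gave a robust version, CQCSIS. For a response $Y$ with $\tau$th quantile $Q$ and an index variable $T$, it ranks the covariates by spline estimates of
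$$u_j=\mathbb E\{\rho_j^2(T)\},\qquad \rho_j(t)=\mathrm{Corr}\{I(Y>Q),X_j\mid T=t\}.$$
Speed is one of its stated advantages, but it reads $n$ values of every covariate. At signal level $\nu$, the bounds in Lemma 8 and (S0.24) of their supplement are informative only when $n\gg\nu^{-2-8/(2d-1)}$.

In this paper we determine how far this cost can be reduced. We count the entries $X_{ij}$ that a procedure examines. This count is the assay budget of a study in which responses are on record and markers are measured individually. It is also a lower bound on computing time.

A procedure that takes subjects without regard to $(Y,T)$ faces the classical signal detection bound, and needs at least order $\nu^{-1-1/(4d)}$ entries per covariate (Ingster and Suslina, 2003). We show that choosing the subjects removes the nonparametric factor $\nu^{-1/(4d)}$, provided that the cohort is large enough to choose from. A factor $\log(1/\nu)$ remains. Under the conditions of Section 2.1, we find the exact constant for large cohorts and the order of the cost for smaller ones.

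Several lines of work are related. Ouyang, He and Meng (2025) accelerate marginal screening by eliminating covariates on growing subsamples. Malloy and Nowak (2014) show that sequential testing removes the factor $\log p$ from the average cost of sparse recovery. Balcan et al. (2012) show that choosing points from an unlabelled pool can greatly reduce the cost of testing a Boolean function.

The closest problems concern populations of biased coins. Chandrasekaran and Karp (2014) and Lee and Valiant (2021) assume a known bias or gap. Unknown biases are handled, with logarithmic losses, by Levin's work investment strategy (Goldreich, 2017) and by Jamieson, Haas and Recht (2016). To our knowledge, neither the exact cost under a mean-square signal condition nor its dependence on the cohort size was known.

We also borrow several ideas. The critical role of the boundary $\sqrt s$ goes back to Blackwell and Freedman (1964), Breiman (1967) and Shepp (1967). Davis (1976) used square-root boundaries to obtain sharp martingale inequalities. Our allocation of cases and controls is an instance of length-squared sampling (Frieze, Kannan and Vempala, 2004).

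Section 2 gives the lower bound, Section 3 a procedure that attains it, and Section 4 some remarks. All proofs are in the Appendix.

## 2 A Lower Bound for Adaptive Screening

### 2.1 Setting and conditions

Let $(Y_i,T_i,X_{i1},\ldots,X_{ip})$, $i=1,\ldots,n$, be independent copies of $(Y,T,X_1,\ldots,X_p)$, and write $I_\tau=I(Y>Q)$. Fix $\tau\in(0,1)$, $d>1/2$, and a constant $M$ that is large enough given $\tau$ and $d$. Let $\mathcal P$ be the class of laws satisfying the following conditions for every $j$.

- (A1) $T$ has a density on $[0,1]$ with values in $[1/M,M]$.
- (A2) $P(|X_j|>x\mid T)\le Me^{-x/M}$ for all $x>0$.
- (A3) The conditional means of $I_\tau X_j$, $I_\tau$, $X_j^2$ and $X_j$ given $T=t$ have Hölder norm of order $d$ at most $M$.
- (A4) $\mathrm{Var}(I_\tau\mid T)\ge1/M$ and $\mathrm{Var}(X_j\mid T)\ge1/M$.
- (A5) On $|y-Q|\le1/M$, the density of $Y$ is at least $1/M$, and its conditional density given $(X_j,T)$ is at most $M$.

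These conditions correspond to the regularity properties used in the proofs of Xia, Li and Fu (2019).

A *rule* sees all pairs $(Y_i,T_i)$. It then measures entries $X_{ij}$ one at a time, and finally reports a set $\widehat{\mathcal M}$. Each choice may be randomized and may depend on everything seen so far, in every column. Let $R_j$ be the number of entries measured in column $j$. We require, for all laws in $\mathcal P$ and all $j$:

- (S1) if $u_j\ge\nu$, then $P(j\notin\widehat{\mathcal M})\le\beta$;
- (S2) if $u_j\le\eta\nu$, then $P(j\in\widehat{\mathcal M})\le\alpha$.

Put $\mathcal M_*=\{j:u_j\ge\nu\}$. Sure screening of $\mathcal M_*$ with probability $1-\beta$ implies (S1). Conversely, (S1) gives sure screening with probability at least $1-|\mathcal M_*|\beta$.

All limits are taken as $\nu\to0$. The quantities $n,p,\alpha,\beta,\eta$ may depend on $\nu$, subject to
$$\alpha\to0,\qquad \eta\to0,\qquad \beta\le1/2,\qquad \ell:=\log\frac1{\alpha\beta}=\nu^{-o(1)}.\tag{2.1}$$
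There is no restriction on $p$. With $b=\log(1/\beta)$, define
$$q_1=\sqrt{\frac2{\pi e}}\,\frac{b\log(1/\nu)}{(2d+1)\nu},\qquad q_2=\frac{b}{n\nu^{2+1/(2d)}}.$$

### 2.2 Main result

The least favourable laws have the following form.

**Example 1.** Let $Y$ and $T$ be independent and uniform on $[0,1]$, and let $X_j=(I_\tau-1+\tau)\xi_j$. Given $(Y,T)$, the $\xi_j\in\{-1,1\}$ are independent with means $\rho_j(T)$. The conditional quantile correlation of $X_j$ is then exactly $\rho_j$. We use two cases.

- Case (1a): every $\rho_j$ vanishes. Call this law $P_0$.
- Case (1b): a single $\rho_j$ is nonzero, and $\rho_j(t)=\sum_{k=1}^N\tanh(\theta_k)B(Nt-k+1)$. Here $B$ is a smooth function supported in $(0,1)$, with $0\le B\le1$.

These laws belong to $\mathcal P$ when $N^d\max_k|\theta_k|$ is below a constant depending on $B$. For $\tau=1/2$, they are varying coefficient median regressions with independent binary covariates:
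$$\mathrm{median}(Y\mid X_1,\ldots,X_p,T)=\frac12+\frac{\rho_j(T)}{1+|\rho_j(T)|}X_j .$$

**Theorem 2.1.** *Assume (2.1) and $n\ge1/\nu$. Suppose that a rule satisfies (S1) for the laws of Case (1b) that belong to $\mathcal P$, and that $\mathbb E_0|\widehat{\mathcal M}|\le\alpha p$ under $P_0$. Then*
$$\frac1p\sum_{j=1}^p\mathbb E_0R_j\ \ge\ \max\{(1-o(1))q_1,\ cq_2\},$$
*where $c>0$ depends only on $(d,M,\tau)$.*

The logarithm in $q_1$ arises because a signal of size $\nu$ may have height $\mu$ on a fraction $\nu/\mu^2$ of the index range. Any $\mu$ between $\nu^{1/2}$ and $\nu^{d/(2d+1)}$ is possible, and the costs of excluding different heights add up. Precisely, let $P_\mu$ be the law of Brownian motion with drift $\mu$. Lemma 1 and Wald's likelihood ratio identity give, for every stopping time $\zeta$,
$$\int_{-\infty}^{\infty}P_\mu(\zeta=\infty)\,\frac{d\mu}{|\mu|^3}\ \le\ \sqrt{\frac{\pi e}2}\ \mathbb E_0\zeta .$$

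## 3 A Sequential Screening Procedure

### 3.1 The procedure

The main idea is to pick a short index window at random, and to keep measuring there while a running estimate of the squared correlation stays positive.

Write $L=\nu^{-1/(2d)}$ and $\mu_*=\nu^{d/(2d+1)}$, and fix $\epsilon\in(0,1/10)$. We use a large constant $C_0$ and a small constant $\gamma$, both depending only on $(d,M,\tau)$. The constant $K$ is large given $\epsilon$, and $K'$ is large given $K$. If $n>L/\nu$, keep only $\lfloor L/\nu\rfloor$ subjects and call this number $n$. Set
$$m=\lceil\nu^{-1/(16d)}\rceil,\qquad N=\lceil K'L\rceil,\qquad J=2\lfloor n/(32MmN)\rfloor,$$
$$s_0=m\Big\lceil\frac{\mu_*^{-2}}{m\log(1/\nu)}\Big\rceil,\qquad s_1=Jm,\qquad H=\sqrt{K/\nu},\qquad \Gamma=\frac{3\sqrt MH}{s_1},\qquad \Gamma_*=C_0\mu_* .$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\kappa=\varphi(1)/[2\{\varphi(1)+1-\Phi(1)\}]$.

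*Step 1 (layout).* From the first half of the cohort, compute the sample $\tau$th quantile $\widehat Q$ of $Y$. Cut $[0,1]$ into $NJ$ *cells* at the sample quantiles of $T$ of equally spaced levels. Group consecutive cells into $N$ *windows* of $J$ cells each. A subject in the second half is a *case* if $Y_i>\widehat Q$, and a *control* otherwise. If some cell has fewer than $m$ cases or fewer than $m$ controls, keep all covariates and stop.

The remaining steps are applied to each covariate separately.

*Step 2 (batches).* Let $\widehat\pi_l$ be the fraction of cases in cell $l$. The *batch* of this cell consists of $\lceil m(1-\widehat\pi_l)\rceil$ cases and enough controls to make $m$ subjects, taken in order of subject number. Thus the proportions of cases and controls are reversed. When the batch is measured, it yields
$$Z_l=m\sqrt{\widehat\pi_l(1-\widehat\pi_l)}\,(\bar X_{\rm cases}-\bar X_{\rm controls}).$$
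Within a window, number the cells from left to right, and put $S_s=\sum_{l\le s/m}Z_l$ and $V_s=\sum_{l\le s/m}Z_l^2$.

*Step 3 (scores).* Each of two tests assigns a score $\Psi_k$ to window $k$ and has a slope $g$.

- Test 1 is run only if $\Gamma\le\Gamma_*$. To *probe* a window, measure its batches in order, and check at $s=s_0,s_0+m,\ldots,s_1$. Stop with a failure if $S_s^2\le V_s$. Otherwise, stop with a *hit* if $|S_s|\ge H$. Exhausting the window is a failure. Put $\Psi_k=\log(1/\epsilon)I(\text{hit})$ and $g=g_1:=(1-5\epsilon)\kappa s_0\nu$.
- Test 2 is always run. Measure all $J$ batches, and let $S'$ and $S''$ be the sums of $Z_l$ over the two halves of the window. Put $U_k=\tanh(S'/H)\tanh(S''/H)$, $\Psi_k=\gamma U_k$ and $g=g_2:=\gamma\epsilon\nu/(50\Gamma^2)$.

*Step 4 (decision).* For each test, draw windows uniformly with replacement, and evaluate a score only when its window is drawn. The test *clears* the covariate as soon as the running sum of $g-\Psi_k$ reaches $(1+\epsilon)b$. It gives up after $\lceil4\ell/g\rceil$ draws. Discard the covariate if every test that is run clears it.

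### 3.2 Theoretical properties

**Theorem 3.1.** *Assume (2.1) and fix $\epsilon\in(0,1/10)$. There is a constant $C_\epsilon$, depending only on $(\epsilon,d,M,\tau)$, with the following property. If*
$$n\ge C_\epsilon\sqrt\ell\,\nu^{-1-1/(4d)},\tag{3.1}$$
*then for small $\nu$ the procedure satisfies (S1) and (S2) over $\mathcal P$. Moreover, every covariate with $u_j\le\eta\nu$ has*
$$\mathbb ER_j\le(1+20\epsilon)q_1+C_\epsilon q_2 .$$

Let $q^*$ be the infimum, over all rules satisfying (S1) and (S2), of the supremum of $\mathbb ER_j$ over laws in $\mathcal P$ and indices $j$ with $u_j\le\eta\nu$.

**Corollary 3.1.** *Under (2.1), the following hold for constants $c,C>0$ depending only on $(d,M,\tau)$.*

*(i) If $n\nu^{1+1/(2d)}\log(1/\nu)\to\infty$, then $q^*/q_1\to1$.*

*(ii) If $n\ge C\sqrt\ell\,\nu^{-1-1/(4d)}$, then $q^*\asymp q_1+q_2$.*

*(iii) If $n\le c\sqrt b\,\nu^{-1-1/(4d)}$, then for small $\nu$ no rule satisfies (S1) and (S2).*

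For illustration, take $d=2$ and fix $\beta$. Taking subjects without regard to $(Y,T)$ costs at least order $\nu^{-9/8}$ entries per covariate. With $n=\nu^{-19/16}$ subjects to choose from, the optimal cost has order $\nu^{-17/16}$. With $n\ge\nu^{-5/4}$, it is about $0.097\,b\,\nu^{-1}\log(1/\nu)$, and further subjects bring no first-order gain.

## 4 Concluding Remarks

At most $\sum_ju_j/(\eta\nu)$ covariates are not negligible, and each of them costs at most $\min(n,L/\nu)$ entries. When $p$ is large relative to their total cost, Theorem 3.1 therefore describes the whole budget. The selected set satisfies $\mathbb E|\widehat{\mathcal M}|\le\alpha p+\sum_ju_j/(\eta\nu)$. If $\alpha p$ is still too large, any full-data method can be applied to the survivors, at an expected extra cost of at most $\alpha n$ per negligible covariate.

The procedure needs to know $d$, $M$ and $\nu$. Its lower-order costs are smaller than $q_1$ only by about a logarithmic factor, so the constant in $q_1$ is an asymptotic benchmark. We do not treat censored responses.

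## Appendix: proofs

Below, $c$ and $C$ are positive constants depending only on $(d,M,\tau)$, unless a subscript shows further dependence. Statements hold for small $\nu$, uniformly over $\mathcal P$. We write $\mathrm{ave}$ for $N^{-1}\sum_{k=1}^N$, and $W$ for a standard Brownian motion. Put
$$\Lambda_\mu(w,s)=\cosh(\mu w)e^{-\mu^2s/2},\qquad h(z)=z^2-1,\qquad \lambda=\sqrt{\pi e/8}.$$

### Appendix A: Some Properties of Brownian Motion

**Lemma 1.** *If $W$ is a Brownian motion in some filtration and $\zeta$ is a stopping time with $\mathbb E\zeta<\infty$, then*
$$\int_0^\infty\{1-\mathbb E\Lambda_\mu(W_\zeta,\zeta)\}\,\mu^{-3}d\mu\le\lambda\,\mathbb E\zeta .$$
*The integrand is nonnegative.*

**Proof of Lemma 1.** Since $\Lambda_\mu(W_s,s)$ is a positive martingale, the integrand is nonnegative and increases with $\zeta$. By Brownian scaling and monotone convergence, it is enough to bound the integral over $[1,\infty)$. This integral equals $\mathbb EG(W_\zeta,\zeta)$, where
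$$G(w,s)=\int_1^\infty\{1-\Lambda_\mu(w,s)\}\mu^{-3}d\mu .$$
We construct a majorant of $G$ whose drift is at most $\lambda$.

Let $\mathcal A=\partial_s+\frac12\partial_w^2$. For $s>0$ we have $\mathcal AG=0$. Also $\mathcal A\{sf(w/\sqrt s)\}=(\mathcal Lf)(w/\sqrt s)$, where $\mathcal Lf=f-zf'/2+f''/2$. Define $\omega$ by
$$s\,\omega(w/\sqrt s)=\int_0^\infty\{e^{-\mu^2s/2}\sinh(\mu w)-\mu w\}\mu^{-3}d\mu .$$
Then $\mathcal L\omega=\mathcal Lh=0$, $\omega(0)=0$ and $\omega'(0)=-\sqrt{\pi/2}$. The Wronskian is therefore $h\omega'-h'\omega=\sqrt{\pi/2}\,e^{z^2/2}$. At $z=1$, this gives $\omega(1)=-\lambda$.

Put $D=0$ on $[0,1]$, and $D=\omega+\lambda-\omega'(1)h/2$ on $[1,\infty)$. Then $D(1)=D'(1)=0$, and $\mathcal LD=\lambda$ on $(1,\infty)$. On that interval,
$$\{e^{-z^2/2}(hD'-h'D)\}'=2\lambda he^{-z^2/2}\ge0 .$$
Thus $D/h$ increases from zero, and $D\ge0$.

The function $F(w,s)=G(w,s)+sD(|w|/\sqrt s)$ therefore majorizes $G$. For $s>0$ it is $C^1$ and piecewise $C^2$, with $\mathcal AF\le\lambda$ off the curves $|w|=\sqrt s$. By Itô's formula, $F(W_s,s)-\lambda s$ is a local supermartingale on $[\delta,\infty)$ for each $\delta>0$.

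Next we bound $F$. If $|w|\le\sqrt s$, then $0\le1-\Lambda_\mu\le\min(1,\mu^2s/2)$. If $w\ge\sqrt s$, then
$$G+s\omega=\int_1^\infty\frac{1-\mu w-e^{-\mu w-\mu^2s/2}}{\mu^3}d\mu+\int_0^1\frac{e^{-\mu^2s/2}\sinh(\mu w)-\mu w}{\mu^3}d\mu .$$
The first numerator lies between $-\mu w$ and $\min(1,\mu^2s/2)$. The second integral lies between $-w\sqrt{\pi s/2}$ and $w^3e^w$. Hence, in all cases,
$$-C(1+w^2+s)\le F\le\int_1^\infty\frac{\min(1,\mu^2s/2)}{\mu^3}d\mu+|w|^3e^{|w|}+C(w^2+s).$$

The upper bound gives $\limsup_{\delta\to0}\mathbb EF(W_\delta,\delta)\le0$. By Doob's inequality, $\sup_{s\le\zeta\vee\delta}W_s^2$ is integrable. The lower bound thus permits Fatou's lemma after localization, and
$$\mathbb EG(W_\zeta,\zeta)\le\mathbb EG(W_{\zeta\vee\delta},\zeta\vee\delta)\le\mathbb EF(W_\delta,\delta)+\lambda\mathbb E\zeta .$$
Letting $\delta\to0$ completes the proof. □

**Lemma 2.** *For $\mu\ge0$ and $s\ge s_0>0$, let $p_\mu(s)=P(W_x+\mu x>\sqrt x\text{ for all }x\in[s_0,s])$. Then:*

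*(i) $p_0(s)\le s_0/s$, and $p_0(s)\sim\varphi(1)\kappa s_0/s$ as $s/s_0\to\infty$;*

*(ii) $p_\mu(\infty)\sim\kappa s_0\mu^2$ as $s_0\mu^2\downarrow0$;*

*(iii) $p_\mu(s)\le p_0(s)+2s_0(\mu s^{-1/2}+\mu^2)$.*

**Proof of Lemma 2.** By time inversion, $p_\mu(s)$ is the probability that $\mu+W_y>\sqrt y$ for all $y\in[1/s,1/s_0]$. In the time $r=\log y$, the process $(\mu+W_y)/\sqrt y$ is an Ornstein–Uhlenbeck process with invariant density $\varphi$. Let $\mathsf P_r$ be its semigroup when killed at $1$, acting on $L^2((1,\infty),\varphi)$.

This operator is self-adjoint. Its kernel is positive and dominated by the Mehler kernel, so it is compact. The martingale $(\mu+W_y)^2-y$ vanishes on the boundary, whence $\mathsf P_rh=e^{-r}h$. As $h>0$, the Perron–Frobenius theorem shows that $e^{-r}$ is the norm of $\mathsf P_r$ and is a simple eigenvalue. Since $\langle1,h\rangle=\varphi(1)$ and $\langle1,h\rangle/\langle h,h\rangle=\kappa$,
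$$e^r\langle f,\mathsf P_r1\rangle\to\kappa\langle f,h\rangle\qquad\text{for every }f\in L^2 .$$
Taking $f=1$ and $e^r=s/s_0$ proves (i).

For (ii), let $f\varphi$ be the density of the surviving process at $y=\mu^2$. By scaling, $f$ does not depend on $\mu$, and $f(z)\le e^{z-1/2}$. The martingale gives $\langle f,h\rangle=1$. Now take $e^{-r}=s_0\mu^2$.

For (iii), suppose first that $x=\mu\sqrt s\le1$. At $y=1/s$, the process has density $f\varphi$ with $f(z)=e^{xz-x^2/2}$. The norm of $f-1$ is at most $(e^{x^2}-1)^{1/2}\le2x$, so $p_\mu(s)-p_0(s)\le2xs_0/s$. If $1/s<\mu^2\le1/s_0$, dropping the constraints for $y<\mu^2$ gives $p_\mu(s)\le\sqrt e\,s_0\mu^2$. If $s_0\mu^2>1$, the claim is trivial. □

### Appendix B: Some Technical Lemmas

We assume the conditions of Theorem 3.1, fix a covariate, and omit $j$. Let $\|\cdot\|$ be the $L^2$ norm under the law of $T$. Let $\sigma_k^2$ be $\mathrm{Var}(X\mid T=t)$ at the left end of window $k$. By (A3) and (A4), $\rho$ has Hölder norm of order $d$ at most $C$.

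The definitions give $s_1\asymp n/N$ and $s_1\le1/\nu$. Since $d>1/2$, the ratio $s_0/m^4$ grows at least like a power of $1/\nu$. If Test 1 is run, then $s_1\ge cH/\mu_*\gg s_0$.

**Lemma 3.** *(Sakhanenko, 1985; see also Shao, 1995) Let $r>2$. Independent centred variables $\xi_i$ can be constructed jointly with independent centred normal variables $\xi_i'$ of the same variances, so that*
$$\mathbb E\max_k\Big|\sum_{i\le k}(\xi_i-\xi'_i)\Big|^r\le C_r\sum_i\mathbb E|\xi_i|^r .$$

**Lemma 4.** *Let $\mathcal F$ be generated by the first half of the cohort, together with the cell and case status of each subject in the second half. Outside an event in $\mathcal F$ of probability at most $\exp(-\nu^{-c})$, Step 1 does not stop, and each window has probability $\{1+o(1)\}/N$. Given $\mathcal F$, the $Z_l$ are then independent, and $\mathbb E|Z_l-\mathbb EZ_l|^r\le C_rm^{r/2}$ for every $r\ge2$. If $t$ lies in cell $l$ of window $k$, then*
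$$r_l:=\frac{\mathbb EZ_l}{m\sigma_k}=\{1+O(m^{-1/3})\}\rho(t)+o(\sqrt\nu),\qquad \frac{\mathrm{Var}Z_l}{m\sigma_k^2}=1+O(m^{-1/3}+r_l^2).$$

**Proof of Lemma 4.** By binomial tail bounds and (A5), the following hold outside an event of the stated probability:

- $|\widehat Q-Q|\le\nu^{1/2+1/(16d)}$;
- each cell has probability $\{1+O(m^{-1/3})\}/(NJ)$, and contains at least $m$ cases and $m$ controls;
- each $\widehat\pi_l$ is within $m^{-1/3}$ of the case probability $\pi_l$ of its cell.

Cells have length at most $Cm/n\le C\nu$. As $d>1/2$, the functions in (A3) vary by $o(\sqrt\nu)$ on a cell. By (A5), replacing $Q$ with $\widehat Q$ also changes them by $o(\sqrt\nu)$. Thus the correlation $\varrho$ between $X$ and case status within the cell is $\rho(t)+o(\sqrt\nu)$. On a window these functions vary by $O(m^{-4})$, so the variance $\varsigma^2$ of $X$ within the cell is $\sigma_k^2\{1+O(m^{-4})\}$.

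Let $\varsigma_1^2$ and $\varsigma_0^2$ be the variances of $X$ among cases and controls in the cell. Up to factors $1+O(m^{-1/3})$, the mean of $Z_l$ is $m\varsigma\varrho$, and its variance is
$$m^2\pi_l(1-\pi_l)\Big\{\frac{\varsigma_1^2}{m(1-\pi_l)}+\frac{\varsigma_0^2}{m\pi_l}\Big\}=m\{\pi_l\varsigma_1^2+(1-\pi_l)\varsigma_0^2\}=m\varsigma^2(1-\varrho^2).$$
The moment bound follows from (A2), (A4) and Rosenthal's inequality. □

In Lemmas 5–7 we condition on $\mathcal F$ and exclude the exceptional event of Lemma 4. Let $\mathcal I_k$ be the smallest interval containing all $r_l$ of window $k$. Let $r_k^-$ and $r_k^+$ be the smallest and largest absolute values in $\mathcal I_k$.

**Lemma 5.** *(i) If $\|\rho\|^2\ge\nu$, then $\mathbb E\min\{\rho^2(T),\Gamma_*^2\}\ge\nu$.*

*(ii) Let $\chi$ be odd, nondecreasing, 1-Lipschitz, and concave on $[0,\infty)$. Let $r(t)$ be constant on each window $k$, with value in $\mathcal I_k$. Then*
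$$\|\chi(r)-\chi(\rho)\|\le CK^{-1}\{\|\chi(\rho)\|+\sqrt\nu\}.$$

**Proof of Lemma 5.** By Markov's polynomial inequality, a polynomial $P$ of degree less than $d$ satisfies $|P|\ge\frac12\sup_I|P|$ on a fixed fraction of any interval $I$.

Part (i) is immediate if $\sup|\rho|\le\Gamma_*$. Otherwise, expand $\rho$ at a point where $|\rho|>\Gamma_*$. On an interval of length $c\Gamma_*^{1/d}$, the Taylor error is at most $\Gamma_*/4$. Thus $|\rho|\ge\Gamma_*/4$ on a fixed fraction of that interval. The expectation is at least $c\Gamma_*^{2+1/d}$, which exceeds $\nu$ when $C_0$ is large.

For (ii), group consecutive windows into intervals $I$, each containing between $K^2$ and $2K^2$ windows. For large $K'$, on each $I$ the function $\rho$ is within $\sqrt\nu/K$ of a Taylor polynomial $P$. Put $\Delta=\sup_I|\chi(P)|$. The polynomial fact and concavity give
$$\Delta^2\le C[\mathbb E\{\chi^2(\rho(T))\mid T\in I\}+\nu].$$
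Let $o_k$ be the oscillation of $\chi(P)$ on window $k$. Since $\chi(P)$ has boundedly many monotone pieces, the sum of $o_k^2$ over $I$ is at most $C\Delta^2$. By Lemma 4 and concavity, on window $k$,
$$|\chi(r)-\chi(\rho)|\le o_k+Cm^{-1/3}\Delta+C\sqrt\nu/K .$$
Squaring and integrating gives (ii). □

**Lemma 6.** *Suppose that Test 1 is run. A probe of window $k$ has the following properties.*

*(i) If $r_k^-\ge\Gamma$, then $P(\mathrm{hit})\ge(1-\epsilon)\kappa s_0\min(r_k^-,\Gamma_*)^2$.*

*(ii) $P(\mathrm{hit})\le Cs_0\{H^{-2}+(r_k^+)^2\}$.*

*(iii) The expected number of entries measured is at most*
$$\{1+o(1)\}\,2\varphi(1)\kappa s_0\frac{\log(1/\nu)}{2d+1}+Cs_0\frac{(r_k^+)^2}{\nu}.$$

**Proof of Lemma 6.** Suppose first that $r_k^+>2/m$. Then $s_0(r_k^+)^2\ge1$, so (ii) and (iii) are trivial. By Lemma 4, all $r_l$ in the window have one sign, and $r_k^-\ge1/m$. By Rosenthal's inequality, with probability tending to one,
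$$|S_s|\ge\sigma_kr_k^-s/2,\qquad V_s\le Cms\qquad(s_0\le s\le s_1).$$
As $s_0\gg m^3$, we then have $S_s^2>V_s$ throughout. If $r_k^-\ge\Gamma$, we also have $|S_{s_1}|\ge H$. This proves (i), because $s_0\Gamma_*^2\to0$.

Now suppose that $r_k^+\le2/m$. Let $A_s$ be the linear interpolation of $\mathbb ES_s/\sigma_k$ between multiples of $m$, so that $A_s/s\in\mathcal I_k$. We claim that, for $\delta=\nu^c$ and outside an event of probability $O(\nu^3)$,
$$|S_s/\sigma_k-A_s-W_s|\le\delta\sqrt s,\qquad |\sqrt{V_s}/\sigma_k-\sqrt s|\le\delta\sqrt s\qquad(s_0\le s\le s_1).\tag{B.1}$$
Indeed, Lemma 3 with a large moment order couples $(S_s-\mathbb ES_s)/\sigma_k$, with error at most $m$, to a Brownian motion evaluated at its variance. That variance is $s+O(m^{-1/3}s+m)$. Gaussian increment bounds then give the first inequality. For the second, $\mathbb EV_s/\sigma_k^2=s+O(m^{-1/3}s+m)$. Rosenthal's inequality and a union bound give $|V_s-\mathbb EV_s|\le m\sqrt s$ with the required probability.

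On $[0,C_K/\nu]$, the function $3\delta\min(s/\sqrt{s_0},\sqrt s)$ has squared Cameron–Martin norm $O\{\delta^2\log(1/\nu)\}$. The likelihood ratio of this shift is $1+o(1)$, outside an event of probability $O(\nu^3)$ under either law. Replacing the boundary $\sqrt s$ in Lemma 2 by $(1\pm3\delta)\sqrt s$ on this range therefore changes probabilities only by a factor $1+o(1)$ and an additive $O(\nu^3)$. The additive error is negligible below, since $\Gamma\ge\sqrt\nu$.

For (i), we may take the drift to be positive. Put $\mu=\min(r_k^-,\Gamma_*)\ge\Gamma$. On (B.1), a hit occurs if
$$W_s+\mu s>(1+3\delta)\sqrt s\ \text{ on }[s_0,s_1],\qquad\text{and}\qquad W_{s_1}\ge-\sqrt MH .$$
These two events are positively correlated, by Slepian's inequality. The second has probability at least $\Phi(\sqrt{MK})$. For large $K$, Lemma 2(ii) gives (i).

On (B.1), continuation of the probe forces $|W_s+A_s|>(1-3\delta)\sqrt s$, with a constant sign by continuity. At the cost of a factor two, we may consider only the positive sign, and increase $A_s$ to $r_k^+s$.

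A hit requires this process to reach $H'=H/(2\sigma_k)$ while above the boundary. From there, it stays above $H'/2$ for a further time $H'^2/4$ with probability at least $1/2$. Hence $P(\mathrm{hit})\le Cp_{r_k^+}(H'^2/4)+O(\nu^3)$, and Lemma 2 gives (ii).

Finally, the expected length of the probe is at most
$$s_0+\{2+o(1)\}\int_{s_0}^{1/\nu}p_{r_k^+}(s)\,ds+O(\nu^2).$$
Since $\log\{1/(\nu s_0)\}\sim\log(1/\nu)/(2d+1)$, parts (i) and (iii) of Lemma 2 give (iii). □

**Lemma 7.** *Let $a=\nu/\Gamma^2$ and $v=\|\tanh(\rho/\Gamma)\|^2$. There is $C_1\ge1$, depending only on $(d,M,\tau)$, such that for large $K$,*
$$\mathrm{ave}\,\mathbb EU_k\ge v/2-C_1a/K,\qquad \mathrm{ave}(|\mathbb EU_k|+\mathbb EU_k^2)\le C_1(v+a/K).$$

**Proof of Lemma 7.** Put $\vartheta=s_1/H^2\le1$, so that $\vartheta^2=9Ma/K$. Let $y_k'=\tanh(\mathbb ES'/H)$, and define $y_k''$ likewise. Since $\mathrm{Var}(S'/H)\le C\vartheta$, Taylor's theorem gives
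$$\mathbb E\tanh(S'/H)=y_k'+O(\vartheta),\qquad \mathbb E\tanh^2(S'/H)\le2y_k'^2+C\vartheta .$$
The two halves of the window are independent. Therefore
$$\mathbb EU_k\ge0.4(y_k'^2+y_k''^2)-\tfrac12(y_k'-y_k'')^2-C\vartheta^2,$$
$$|\mathbb EU_k|+\mathbb EU_k^2\le C(y_k'^2+y_k''^2+\vartheta^2).$$

We have $y'_k=\tanh(c_kr_k'/\Gamma)$, with $r_k'\in\mathcal I_k$ and $c_k=3\sqrt M\sigma_k/2\in[1,C]$. The same holds for $y_k''$. For such $c_k$,
$$|\tanh(c_kx)|\ge|\tanh x|,\qquad |\tanh(c_kx)-\tanh(c_kx')|\le C|\tanh x-\tanh x'| .$$
Lemma 5(ii), with $\chi(x)=\Gamma\tanh(x/\Gamma)$, now gives
$$0.9v-Ca/K\le\mathrm{ave}\,y_k'^2\le C(v+a/K),\qquad \mathrm{ave}(y_k'-y_k'')^2\le C(v+a)/K^2,$$
and likewise for $y_k''^2$. Substitution proves the lemma. □

**Lemma 8.** *Consider Step 4 with fixed scores $\Psi_k\ge-\psi$, where $\psi\ge0$.*

*(i) If $\mathrm{ave}\,e^{-\Psi_k}\le1-g$, the test clears the covariate with probability at most $\beta^{1+\epsilon}$.*

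*(ii) If $\mathrm{ave}\,e^{\Psi_k}\le1+\epsilon g$, it clears the covariate with probability at least $1-e^{-2\ell}$. The expected number of draws is then at most $\{(1+\epsilon)b+g+\psi\}/\{(1-\epsilon)g\}$.*

**Proof of Lemma 8.** In (i), the exponential of the running sum is a positive supermartingale, and the maximal inequality applies. In (ii), Markov's inequality at the last draw bounds the probability of giving up by $\exp\{(1+\epsilon)b-4(1-\epsilon)\ell\}\le e^{-2\ell}$. The increments have mean at least $(1-\epsilon)g$ and are at most $g+\psi$. Wald's identity gives the last claim. □

### Appendix C: Proofs of Theorems 2.1 and 3.1

**Proof of Theorem 2.1:** We compare Case (1a) with mixtures of Case (1b), for one column $j$ at a time.

*Step 1. Generate the measurements from Brownian motions.* Let $W^{(1)},\ldots,W^{(N)}$ be independent Brownian motions with drifts $\theta_1,\ldots,\theta_N$. Suppose that the rule requests a new entry $X_{ij}$, with $T_i$ in the $k$th of $N$ equal intervals. Run $W^{(k)}$ until it has moved by $\pm1$. The sign of this move has mean $\tanh\theta_k$. Use it as $\xi_{ij}$ with probability $B(NT_i-k+1)$, and otherwise use a fair sign. This reproduces the law in Example 1.

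Let $R_{jk}$ be the number of requests in interval $k$, and let $\zeta_k$ be the Brownian time used. Then $\zeta_k$ is a stopping time of $W^{(k)}$, in the filtration enlarged by all the other independent variables. Under $P_0$, each move takes mean time one, so
$$\sum_k\mathbb E_0\zeta_k=\sum_k\mathbb E_0R_{jk}=\mathbb E_0R_j .$$

*Step 2. Derive an information bound.* Let $\alpha_j=P_0(j\in\widehat{\mathcal M})$. Let $P_\Pi$ be a mixture under which $j$ is discarded with probability at most $\beta'=\{1+o(1)\}\beta$. Suppose that $\mathcal R>0$ satisfies $\mathbb E_0\{\mathcal RI(E)\}\le P_\Pi(E)$, for $E=\{j\notin\widehat{\mathcal M}\}$ and for its complement. Jensen's inequality on these two events gives
$$\mathbb E_0(-\log\mathcal R)\ge b_j:=(1-\alpha_j)\log(1/\beta')-\mathrm{ent}(\alpha_j),\tag{C.1}$$
where $\mathrm{ent}$ is the binary entropy. The $\alpha_j$ have average at most $\alpha$. By concavity of the entropy, $p^{-1}\sum_jb_j\ge\{1-o(1)\}b$.

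*Step 3. Prove the bound $q_1$.* Fix a small $\epsilon>0$, and choose $B$ with $\int B^2\ge1-\epsilon$. Set
$$\nu'=\frac{\nu}{(1-\epsilon)^3},\qquad \mu_1=\sqrt{\nu\log(1/\nu)},\qquad \mu_2=\frac{\mu_*}{\ell},\qquad N=\lfloor c_\epsilon\mu_2^{-1/d}\rfloor .$$
For $\mu\in[\mu_1,\mu_2]$, put $\pi_\mu=\nu'/\mu^2=o(1)$. Let the $\theta_k$ be independent, equal to $\mu$ or $-\mu$ with probability $\pi_\mu/2$ each, and zero otherwise. For small $c_\epsilon$, all resulting laws are in $\mathcal P$.

We have $N\pi_\mu\ge c'_\epsilon\ell^2$. By Chernoff's bound, at least $(1-\epsilon)N\pi_\mu$ of the $\theta_k$ are nonzero, except with probability $o(\beta)$, uniformly in $\mu$. On that event $u_j\ge\nu$. Hence (S1) gives the hypothesis on $P_\Pi$ in Step 2.

To control the likelihood ratios, put $z_0^2=1+1/\epsilon$ and extend each path to
$$\zeta_k'=\inf\{s\ge\zeta_k:|W^{(k)}_s|\le z_0\sqrt s\}.$$
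Under $P_0$ and during an extension, the martingale $(W_s^{(k)})^2-s$ is at least $s/\epsilon$. Optional stopping and Fatou's lemma give
$$\mathbb E_0\{\zeta_k'I(\zeta_k'>\zeta_k)\}\le\epsilon\,\mathbb E_0(W_{\zeta_k}^{(k)})^2=\epsilon\,\mathbb E_0\zeta_k .$$
Thus $\mathbb E_0\zeta_k'\le(1+\epsilon)\mathbb E_0\zeta_k$.

Write $\Lambda_{\mu k}=\Lambda_\mu(W^{(k)}_{\zeta_k'},\zeta_k')$ and $\mathcal R_\mu=\prod_k(1-\pi_\mu+\pi_\mu\Lambda_{\mu k})$. With $\zeta_k$ in place of $\zeta_k'$, this product is the likelihood ratio of the mixture for the whole run. The extensions are conditionally independent, and each factor evolves as a positive martingale. So $\mathcal R_\mu$ satisfies the hypothesis on $\mathcal R$ in Step 2.

By the definition of $\zeta'_k$,
$$e^{-\mu^2\zeta'_k/2}\le\Lambda_{\mu k}\le\exp\{z_0^2\min(1,\mu^2\zeta_k')/2\},$$
so $(1-\Lambda_{\mu k})^2\le C_\epsilon\mu^2\zeta_k'$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, inequality (C.1) yields
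$$b_j\le\sum_k\Big\{\frac{\nu'}{\mu^2}(1-\mathbb E_0\Lambda_{\mu k})+C_\epsilon\frac{\nu'^2}{\mu^2}\mathbb E_0\zeta_k'\Big\}.$$

Neither the partition nor the stopping times depend on $\mu$. We integrate with respect to $d\mu/\mu$ over $[\mu_1,\mu_2]$ and apply Lemma 1, to obtain
$$b_j\log(\mu_2/\mu_1)\le\nu'(\lambda+C_\epsilon\nu'/\mu_1^2)(1+\epsilon)\mathbb E_0R_j .$$
Here $\nu'/\mu_1^2\to0$, and (2.1) gives $\log(\mu_2/\mu_1)\sim\log(1/\nu)/\{2(2d+1)\}$. Average over $j$, and let $\nu\to0$ and then $\epsilon\to0$. Since $2\lambda=\sqrt{\pi e/2}$, the first bound follows.

*Step 4. Prove the bound $q_2$.* Fix $B$, take $N=\lfloor cL\rfloor$, and let the $\theta_k=\pm\mu$ have independent fair signs, where $\tanh^2(\mu)\int B^2=\nu$. For small $c$, these laws are in $\mathcal P$, and they have $u_j=\nu$.

Let $\Sigma_k=W^{(k)}_{\zeta_k}$ be the sum of the signs drawn in interval $k$. The likelihood ratio of the signs is
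$$\mathcal R=\prod_k\cosh(\mu\Sigma_k)/(\cosh\mu)^{R_{jk}}.$$
Condition on the $T_i$, and let $n_k$ be the number of subjects in interval $k$. For a simple random walk at position $w$ after $s$ steps, both $w^2-s$ and $w^4-6sw^2+3s^2+2s$ are martingales. As $R_{jk}\le n_k$, it follows that conditionally
$$\mathbb E_0\Sigma_k^2=\mathbb E_0R_{jk},\qquad \mathbb E_0\Sigma_k^4\le6n_k\mathbb E_0R_{jk}.$$
We now use $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, and Chernoff's bound for $n_k>2n/N$. Together with (C.1), these give
$$b_j\le\frac{\mu^4}2\sum_k\mathbb E_0(n_kR_{jk})\le\frac{\mu^4n}{N}\mathbb E_0R_j+Nn^2e^{-n/(3N)} .$$
The last term tends to zero, because $n\ge1/\nu$ and $d>1/2$. Since $\mu^4\asymp\nu^2$, averaging over $j$ proves the second bound. □

**Proof of Theorem 3.1:** If the cohort was reduced to $\lfloor L/\nu\rfloor$ subjects, then (3.1) still holds, and the new value of $q_2$ is $O(b/\nu)=o(q_1)$. So we may assume $n\le L/\nu$. As $R_j\le n$, events of probability at most $\exp(-\nu^{-c})$ contribute negligibly to the cost. By (2.1), their probability is also at most $e^{-2\ell}$.

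We condition on $\mathcal F$ as in Appendix B, so that different windows have independent scores. Take $\gamma=1/(4C_1)$. For $a=\nu/\Gamma^2$ we have, with constants depending on $\epsilon$,
$$Na\asymp n^2\nu^2/L,\qquad bs_1/g_2\asymp q_2 .\tag{C.2}$$
By (3.1), $Na$ can be made to exceed any fixed multiple of $\ell$.

*Step 1. Prove (S1).* Let $u_j\ge\nu$. Lemma 5, with $\chi$ equal to truncation at $\pm\Gamma_*$, gives $\mathrm{ave}\min(r_k^-,\Gamma_*)^2\ge(1-\epsilon)\nu$ for large $K$. Hence at least one of the following holds.

- (a) $\Gamma\le\Gamma_*$ and $\mathrm{ave}\{\min(r_k^-,\Gamma_*)^2I(r_k^-\ge\Gamma)\}\ge(1-2\epsilon)\nu$.
- (b) $\mathrm{ave}\min(r_k^-,\Gamma)^2\ge\epsilon\nu$.

Let $\widehat f$ be the fraction of all windows that would give a hit. In case (a), Lemma 6(i) gives $\mathbb E\widehat f\ge(1-3\epsilon)\kappa s_0\nu$. Moreover,
$$Ns_0\nu=\nu^{-1/\{2d(2d+1)\}+o(1)}.\tag{C.3}$$
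By Chernoff's bound, $\widehat f\ge(1-4\epsilon)\kappa s_0\nu$ except with probability $\exp(-\nu^{-c})$. Then $\mathrm{ave}\,e^{-\Psi_k}=1-(1-\epsilon)\widehat f\le1-g_1$ for Test 1.

In case (b), we have $\mathrm{ave}\tanh^2(r_k^-/\Gamma)\ge\epsilon a/2$. Lemma 5(ii) then gives $v\ge\epsilon a/5$ for large $K$. By Lemma 7, and since $1-e^{-x}\ge x-x^2$ on $[-1,1]$,
$$\mathrm{ave}\,\mathbb E(1-e^{-\gamma U_k})\ge\gamma(v/4-2C_1a/K)\ge\gamma v/5\ge2g_2 .$$
The summands are bounded and have average variance at most $Cv$. By Bernstein's inequality and (C.2), $\mathrm{ave}\,e^{-\Psi_k}\le1-g_2$ for Test 2, except with probability $e^{-cNv}\le e^{-2\ell}$.

In either case, Lemma 8(i) applies, given the whole cohort, to a test that is run. The covariate is therefore discarded with probability at most $\beta^{1+\epsilon}+O(\alpha^2\beta^2)\le\beta$.

*Step 2. Prove (S2).* Let $u_j\le\eta\nu$. Lemma 5(ii), with $\chi(x)=x$, gives
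$$\mathrm{ave}(r_k^+)^2\le C\nu/K .\tag{C.4}$$
If Test 1 is run, Lemma 6(ii) gives $\mathbb E\widehat f\le Cs_0\nu/K\le\epsilon^2g_1/2$. By (C.3), $\widehat f\le\epsilon^2g_1$ except with probability $\exp(-\nu^{-c})$. Then $\mathrm{ave}\,e^{\Psi_k}\le1+\widehat f/\epsilon\le1+\epsilon g_1$.

For Test 2 we have $v\le\eta a$. Lemma 7 gives
$$\mathrm{ave}\,\mathbb E(e^{\Psi_k}-1)\le Ca(\eta+1/K)\le\epsilon g_2/2,$$
and the average variance is at most $Ca$. By Bernstein's inequality and (C.2), $\mathrm{ave}\,e^{\Psi_k}\le1+\epsilon g_2$ except with probability $e^{-2\ell}$.

Thus Lemma 8(ii) applies to every test that is run. The covariate is kept with probability $O(e^{-2\ell})\le\alpha$.

*Step 3. Bound the cost.* Again let $u_j\le\eta\nu$. Given the cohort, Wald's identity bounds the expected cost of a test by its expected number of draws times the average cost of a window.

For Test 1, we use Lemma 8(ii) with $\psi=0$, Lemma 6(iii) and (C.4). Since $g_1\to0$, the expected cost is at most
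$$\{1+o(1)\}\frac{(1+\epsilon)b}{(1-\epsilon)(1-5\epsilon)\kappa s_0\nu}\cdot2\varphi(1)\kappa s_0\frac{\log(1/\nu)}{2d+1}\le\{1+16\epsilon+o(1)\}q_1,$$
where we used $2\varphi(1)=\sqrt{2/(\pi e)}$.

For Test 2, each draw costs at most $s_1$, and we may take $\psi=1$. The event on which Lemma 8(ii) does not apply contributes at most $e^{-2\ell}\lceil4\ell/g_2\rceil s_1$. The expected cost is therefore $O(bs_1/g_2)$, which is at most $C_\epsilon q_2$ by (C.2). Adding the two costs completes the proof. □

**Proof of Corollary 3.1:** In (i), condition (3.1) holds for each fixed $\epsilon$, and $q_2=o(q_1)$. Apply both theorems and let $\epsilon\to0$. For (ii), fix $\epsilon$. For (iii), we may increase $n$ to at least $1/\nu$, since a rule can ignore extra subjects. Theorem 2.1 and $R_j\le n$ then force $n\ge cq_2$, that is, $n^2\ge cb\,\nu^{-2-1/(2d)}$. □
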